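# RANDOM RATES AND THE GEOMETRY OF THE LOSS

Claude

*Autonomous unpublished manuscript*

We determine the norms in which an improvement of the minimax rate can be observed from the data. For a Gaussian shift in a Banach space, such an improvement is available for every noise of large effective rank if and only if the space has finite cotype. Any estimator then admits a random normalizing factor that obeys a nonasymptotic bound in terms of its actual error. The exponents in this bound are given by the type and cotype of the space, and they are sharp in a wide range. For integral norms, the error can be certified up to a constant factor if and only if a power of the norm is equivalent to a polynomial. Consequences for anisotropic white noise models are derived.

*Key words and phrases.* Random normalizing factors, honest confidence sets, type and cotype, separating polynomials, tolerant testing.

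**1. Introduction.** An estimator is of limited use until one can say how far it is from the truth. For adaptive estimators this is a real difficulty: their error may be much smaller than the minimax rate, but its size depends on the unknown function. Lepski [22] and Hoffmann and Lepski [14] proposed to normalize the risk by an observable quantity, the *random normalizing factor* (RNF), and to make it as small as possible on the submodels of interest. In the language of honest confidence sets, the same problem is treated in [1, 3–5, 7, 15, 18, 24, 25, 28].

The answer depends strongly on the loss. Suppose that $X\sim\mathcal N(\theta,I_n)$ and that an estimator of $\theta$ happens to have error $a$. In the Euclidean norm the minimax rate is $\sqrt n$, and one can honestly report the accuracy $a+n^{1/4}$. In the maximum norm one can report nothing better than the minimax rate $\sqrt{\ln n}$, even when $a=0$. The theory of [14] is formulated for an arbitrary normed space, and its Remark 3 draws attention to this contrast. What property of the norm is responsible for it?

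To state the answer, let $X=\theta+G$, where $G$ is a centered Gaussian vector in a Banach space $V$. Let $\varphi$ be the minimax rate, and let $\sigma\le\varphi$ be the rate for estimating one linear functional of norm one. We prove the following.

1. An improvement of $\varphi$ is observable for all noises with $\sigma\ll\varphi$ if and only if $V$ has *finite cotype*, that is, does not contain the spaces $\ell_\infty^n$ uniformly.
2. If $V$ has type $p>1$ and cotype $q$, an error $a\le\varphi$ can be reported as
$$C\varphi\left\{(a/\varphi)^{p/q}+(\sigma/\varphi)^{2/(q+2)}\right\}.\tag{1}$$
The second exponent is optimal. So is the first when $p<2<q$ and $1/p-1/q\le1/2$.
3. For integral norms, the first term of (1) can be replaced by $Ca$, with the second remaining polynomially small, if and only if a power of the norm is equivalent to a *polynomial*.

These statements call for some comments.

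(i) The maximum norm is the only obstruction to improvement. No basis, symmetry, smoothness or uniform convexity is needed, and the covariance of the noise is arbitrary.

(ii) The classical losses fall into three groups. Uniform and operator norms may allow no improvement. The $L_q$, Sobolev and Schatten norms with $q$ an even integer allow the error itself to be reported. For the other finite $q$ there is an improvement, but part of the gain cannot be observed.

(iii) In the discussion of [14], Birgé asked for a generic, nonasymptotic construction that does not deteriorate with the number of submodels. Bound (1) involves only the realized error, so it applies to all submodels at once.

Section 2 sets up the framework and relates it to the white noise model and to earlier work. The main results are stated in Section 3 and proved in Section 4. The proofs of the propositions are collected in the Appendix.

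**2. Random normalizing factors in a Banach space.**

2.1. *Definitions.* Let $(V,\|\cdot\|)$ be a real separable Banach space. A *noise* is a nonzero centered Gaussian vector $G$ in $V$ with known law. We observe $X=\theta+G$, where $\theta\in V$. For $t\in V^*$ put $|t|_G=(E\,t(G)^2)^{1/2}$, and set
$$\varphi=\varphi(G)=(E\|G\|^2)^{1/2},\qquad \sigma=\sigma(G)=\sup_{\|t\|\le1}|t|_G .$$
The ratio $\varphi^2/\sigma^2\ge1$ is the effective rank of the noise [21]. All procedures may be randomized. The constants $c,C$ may change from line to line.

DEFINITION 1. A pair of statistics $(\hat\theta,\hat\rho)$, with $\hat\rho>0$, is *honest* on $\Sigma\subset V$ if
$$\sup_{\theta\in\Sigma}E_\theta\{\hat\rho^{-2}\|\hat\theta-\theta\|^2\}\le1 .$$
For $a\ge0$, let $x_G(a)$ be the infimum of the $x$ for which some pair, honest on $V$, satisfies $P_\theta\{\hat\rho\le x\}\ge0.9$ whenever $\|\theta\|\le a$.

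Thus $\hat\rho$ is a RNF, and the ball with center $\hat\theta$ and radius $u\hat\rho$ has coverage at least $1-u^{-2}$. In the terminology of [14], $x_G(a)$ is the best characteristic of a RNF on the ball of radius $a$. On this submodel the estimator $0$ already has error at most $a$. Any excess of $x_G(a)$ over $a$ is therefore a price for making the accuracy observable.

For $0<\eta\le1$ and $u\ge0$, write
$$\omega_\eta(u)=u+\varphi^{1-\eta}u^\eta .$$

DEFINITION 2. A *certificate* for $G$ is a positive statistic $\rho(X)$ such that $(0,\rho(X))$ is honest on $V$. For $\eta,\nu\in(0,1]$, the space $V$ is $(\eta,\nu)$-*certifiable* if there is a constant $C$ such that every noise has a certificate satisfying
$$P_\theta\left\{\rho(X)>C\big[\omega_\eta(\|\theta\|)+\omega_\nu(\sigma\sqrt L)\big]\right\}\le e^{-L}\qquad\text{for all }\theta\in V,\ L\ge1 .\tag{2}$$

Taking $L=3$ and changing $C$, we see that in such a space
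$$x_G(a)\le C\{\omega_\eta(a)+\omega_\nu(\sigma)\}\qquad\text{for all }G\text{ and }a\ge0.\tag{3}$$
Our upper bounds establish (2). Our lower bounds refute the weaker property (3).

2.2. *Generic construction of a RNF.* A certificate yields a RNF for any estimator by sample splitting, as in [28]. If $G'$ is a simulated copy of $G$, then $X'=X+G'$ and $X''=X-G'$ are independent observations with noise $\sqrt2G$.

PROPOSITION 1. *Let $V$ be $(\eta,\nu)$-certifiable and let $\tilde\theta=\tilde\theta(X')$ be any estimator. There is a pair $(\hat\theta,\hat\rho)$, honest on $V$, such that $\hat\rho\le\sqrt2\varphi$ and, for all $\theta\in V$ and $L\ge1$, with probability at least $1-e^{-L}$,*
$$\hat\rho\le C\{\omega_\eta(\|\tilde\theta-\theta\|)+\omega_\nu(\sigma\sqrt L)\}.$$

Suppose that $\tilde\theta$ has error at most $\psi_i$ on a submodel $\Sigma_i$ with probability $1-\alpha/2$, where $\alpha\le1/2$. Then, on $\Sigma_i$ and with probability $1-\alpha$,
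$$\hat\rho\le C\big\{\omega_\eta(\psi_i)+\omega_\nu\big(\sigma\sqrt{\ln(2/\alpha)}\big)\big\}.$$
The family $(\Sigma_i)$ may have any cardinality.

2.3. *Links to the anisotropic white noise model.* Consider the observation $f(\mathbf x)\,d\mathbf x+\varepsilon W(d\mathbf x)$ on $[0,1]^d$, with $f$ in a class $\Sigma\subset V$. Assume that for each $M\ge1$ there is a linear estimator $\hat f_M=A_Mf+\varepsilon G_M$, where $A_M$ is an operator on $V$ and $G_M$ is a noise, such that
$$\|A_M\|\le B,\quad \sup_{f\in\Sigma}\|f-A_Mf\|\le BM^{-\beta},\quad \varphi(G_M)\le BM^{1/2},\quad\sigma(G_M)\le BM^{1/2-\tau}.\tag{4}$$
Here $B,\beta>0$ and $0<\tau\le1/2$. Balancing bias and variance gives the rate $r_\varepsilon=\varepsilon^{2\beta/(2\beta+1)}$.

For the anisotropic Sobolev class of [14] and $V=L_2$, projection estimators satisfy (4) with $1/\beta=\sum_i1/\beta_i$ and $\tau=1/2$. For periodic anisotropic Hölder classes, kernel estimators satisfy (4) with $\tau=1/r$ whenever $L_r$ embeds in $V$, $2\le r<\infty$, and translations act continuously and isometrically on $V$.

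PROPOSITION 2. *Let $V$ be $(\eta,\nu)$-certifiable and assume* (4). *Split the observation as in Section* 2.2. *Let $\tilde f$ be any $V$-valued estimator based on the first part, and put $a=\|\tilde f-f\|$. For each $M$ there is $\hat\rho$ such that $(\tilde f,\hat\rho)$ is honest on $\Sigma$ and, for $f\in\Sigma$ and $1\le L\le M^{2\tau}$, with probability at least $1-e^{-L}$,*
$$\hat\rho\le C\left\{a+M^{-\beta}+(\varepsilon\sqrt M)^{1-\eta}a^\eta+\varepsilon\sqrt M\,(M^{-\tau}\sqrt L)^\nu\right\}.\tag{5}$$

REMARK 1. Let $L=O(\ln(1/\varepsilon))$ and $v>0$. Take $M=\varepsilon^{-2/(2\beta+1)-2u}$ with $0<u<\min\{v\eta,\,2\tau\nu/(2\beta+1)\}$. If $a\le\varepsilon^vr_\varepsilon$, then (5) is smaller than $r_\varepsilon$ by a power of $\varepsilon$. Thus every polynomial gain of an adaptive estimator produces an observable polynomial gain.

If $\eta=1$, the best $M$ does not depend on $a$, and (5) becomes
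$$\hat\rho\le C\big\{a+(\varepsilon L^{\nu/2})^{2\beta/(2\beta+1-2\tau\nu)}\big\}.$$
For $V=L_2$ we have $\nu=\tau=1/2$. The last term is then $(\varepsilon^4L)^{\beta/(4\beta+1)}$, the optimal value found in [14].

2.4. *Links to confidence sets and testing.* For Hilbert norms, bounds of the form (2) with $(\eta,\nu)=(1,1/2)$ go back to Li [24] and were developed in [1, 4, 18, 28]. Negative results for the uniform norm are in [15, 25]. Carpentier [5] treats $L_q$ loss over Besov classes of smoothness at least $1/2$, and Deo and Randrianarisoa [7] treat Wasserstein distances. These works use the coordinate structure of the particular norm.

A certificate is a family of *tolerant* tests, of $\|\theta\|\le a$ against $\|\theta\|\ge b$. For $\ell_q^n$ with white noise, such tests were studied by Ingster [16] and by Kania, Manole, Wasserman and Balakrishnan [19]. The role of even exponents in the estimation of $L_q$ norms was discovered by Lepski, Nemirovski and Spokoiny [23]. We borrow from them the duality between moment matching and polynomials. In general Banach spaces, [20, 21] give bounds in terms of $\varphi$ and $\sigma$ for smooth functionals. A general norm is only Lipschitz, and for it those bounds are of order $\varphi$.

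**3. Classification of losses.** From now on, $\xi_1,\xi_2,\dots$ are independent random signs. The space $V$ has *type* $p\in[1,2]$, respectively *cotype* $q\in[2,\infty)$, if all finite families in $V$ satisfy
$$\Big(E\big\|\sum\xi_ix_i\big\|^2\Big)^{1/2}\le T\Big(\sum\|x_i\|^p\Big)^{1/p},\quad\text{respectively}\quad\Big(\sum\|x_i\|^q\Big)^{1/q}\le C\Big(E\big\|\sum\xi_ix_i\big\|^2\Big)^{1/2}.$$
Every space has type 1. For $1\le r<\infty$, the space $L_r$ and the Schatten class $S_r$ have type $\min(r,2)$ and cotype $\max(r,2)$; see [10, 29].

3.1. *Existence of an improvement.*

THEOREM 1. *The following are equivalent.*

(i) *$V$ has finite cotype.*

(ii) *$V$ is $(\eta,\nu)$-certifiable for some $\eta,\nu>0$.*

(iii) *$x_G(0)/\varphi(G)\to0$ along every sequence of noises with $\sigma(G)/\varphi(G)\to0$.*

*More precisely, a space of type $p$ and cotype $q$ is $(p/q,\nu)$-certifiable, with $\nu=2/(q+2)$ if $p>1$ and $\nu=1/q$ if $p=1$.*

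For example, $L_1$ and the trace class are $(1/2,1/2)$-certifiable. For $\ell_1^n$ with white noise, this agrees with the testing rates of [16, 19].

THEOREM 2. (a) *Let $q\ge2$. If $S_q$ satisfies* (3), *then $\nu\le2/(q+2)$.*

(b) *Let $1<p<2<q<\infty$, $1/p-1/q\le1/2$ and $\eta>p/q$. There are a space $V$ of type $p$ and cotype $q$, and numbers $e_j\downarrow0$, with the following property. For each $j$, there are noises in $V$ with arbitrarily small $\sigma/\varphi$ for which*
$$x_G(e_j\varphi)\ge e_j^{\eta}\,\varphi .$$

REMARK 2. In [14], the optimal RNF on a submodel is the larger of its estimation rate and a testing rate that does not depend on the submodel. Part (b) shows that this rule fails for general norms. There the estimation rate is at most $e_j\varphi$, and the rate of testing a point is $o(\varphi)$ by Theorem 1. Nevertheless the RNF must reach $e_j^\eta\varphi$.

3.2. *Improvement without a price.* A *separating polynomial of degree $k$* on a Banach space is a map $P(x)=H(x,\dots,x)$, where $H$ is a bounded $k$-linear form and $P(x)\ge\|x\|^k$ for all $x$.

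Let $1\le q<\infty$. We say that $V$ *contains the $\ell_q$-powers* of a Banach space $E$ if the spaces $\ell_q^n(F)$, for $n\ge1$ and finite-dimensional $F\subset E$, embed in $V$ with uniformly bounded distortion. We call $V$ *$q$-additive* if it contains its own $\ell_q$-powers. This is what we mean by an integral norm. Examples are $\ell_q$, $L_q$, $S_q$ and $L_q([0,1];E)$ for any $E$.

THEOREM 3. (a) *If $V$ has a separating polynomial of degree $k$, then $V$ is $(1,1/k)$-certifiable.*

(b) *Suppose that $V$ satisfies* (3) *with $\eta=1$ and some $\nu>0$. If $V$ contains the $\ell_q$-powers of $E\ne\{0\}$, then $q$ is an even integer and $E$ has a separating polynomial of degree $q$.*

Taking $E=V$ gives the following.

COROLLARY 1. *A $q$-additive space is $(1,\nu)$-certifiable for some $\nu>0$ if and only if it has a separating polynomial. For $\ell_q$, $L_q$ and $S_q$, this happens exactly when $q$ is an even integer.*

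REMARK 3. The same criterion holds for the Sobolev spaces $W_q^s$ of integer order, $1<q<\infty$, since they are isomorphic to $L_q$. For the mixed norm $L_q(L_r)$, the condition is that $r$ be even and $q$ a multiple of $r$. Sufficiency is clear. For necessity, a separating polynomial yields a $C^\infty$ bump function, and by [9] such a function exists on $L_q(L_r)$ only in this case.

There is no conflict with [5], where parity plays no role. That paper concerns particular submodels, while $\eta=1$ concerns all of them.

The additivity assumption cannot be omitted.

PROPOSITION 3. *The 2-convexified Tsirelson space is $(1,1/4)$-certifiable and has no separating polynomial.*

REMARK 4. Our results describe the least favorable noise in a given space, and a particular noise may behave better. The statistic in Theorem 1 comes from a minimax theorem and is not explicit. We do not know whether $p/q$ is optimal in general when $1/p-1/q>1/2$, or whether $\nu=2/(q+2)$ is attainable when $p=1$ and $q>2$.

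**4. Proofs.** All lower bounds use the following standard reduction. For a prior $\pi$ on $V$, let $P_\pi$ denote the law of $X$.

LEMMA 1. *Suppose that $\pi_0\{\|\theta\|\le a\}\ge0.9$, $\pi_1\{\|\theta\|\ge b\}\ge0.9$ and $\|P_{\pi_0}-P_{\pi_1}\|_{TV}\le0.1$. Then $x_G(a)\ge(b-a)/4$.*

PROOF. Let $(\hat\theta,\hat\rho)$ and $x$ be as in Definition 1. For every $\theta$, Markov's inequality gives $P_\theta\{\|\hat\theta-\theta\|>2\hat\rho\}\le1/4$. The observable event $\{\hat\rho\le x,\ \|\hat\theta\|\le a+2x\}$ therefore has probability at least $0.55$ under $\pi_0$, and so at least $0.45$ under $\pi_1$. Under $\pi_1$ it must meet the event $\{\|\theta\|\ge b,\ \|\hat\theta-\theta\|\le2\hat\rho\}$, whose probability is at least $0.65$. Hence $b\le a+4x$. □

4.1. *Proof of Theorem* 1. The implication (ii) ⇒ (iii) follows from (3). We prove the quantitative assertion, which gives (i) ⇒ (ii), and then (iii) ⇒ (i).

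4.1.1. *Upper bound.* Adding one signal to the noise may leave its expected norm unchanged. By cotype, however, adding $m$ independent large signals must increase it, while by type $m$ small signals have a limited effect. We exchange small signals for large ones, one at a time, to find a statistic that separates a single pair.

Put $\gamma=1/2-1/q$ if $p>1$ and $\gamma=0$ if $p=1$, so that $\nu=1/(q(1-\gamma))$. For an integer $m\ge1$, define
$$s_m=\sigma m^{-\gamma},\qquad N_m(x)=\sup\{t(x):\ \|t\|\le1,\ |t|_G\le s_m\}.$$
This is a seminorm bounded by $\|\cdot\|$, and it equals $\|\cdot\|$ when $\gamma=0$.

Write $G=\sum g_jv_j$ with independent standard normal $g_j$. Then $N_m(\sum h_jv_j)\le s_m(\sum h_j^2)^{1/2}$. By Gaussian concentration, every $F$ with $|F(x)-F(y)|\le N_m(x-y)$ satisfies, for either sign,
$$P_\theta\{\pm(F(X)-E_\theta F(X))\ge u\}\le\exp\{-u^2/(2s_m^2)\},\qquad u\ge0.\tag{6}$$
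The next lemma shows that $N_m$ still detects sums of $m$ large vectors.

LEMMA 2. *There is $c_0>0$, depending only on $V,p,q$, such that $\|x_1\|=\dots=\|x_m\|=b$ implies*
$$EN_m\Big(\sum_{i=1}^m\xi_ix_i\Big)\ge c_0m^{1/q}b .$$

PROOF. By Kahane's inequality it suffices to bound the second moment from below. For $p=1$ this is the cotype inequality.

Let $p>1$. Then $V$ is $K$-convex by Pisier's theorem [27], and the dual of a $K$-convex space of cotype $q$ has type $q/(q-1)$; see [10, Chapter 13]. Choose $t_i\in V^*$ with $\|t_i\|=1$ and $t_i(x_i)=b$. Put
$$t=\sum\xi_it_i,\qquad S=\sum\xi_ix_i,\qquad R=\max\{\|t\|,\,|t|_G/s_m\}.$$
Then
$$ER^2\le Cm^{2-2/q}+m\sigma^2/s_m^2=(C+1)m^{2-2/q}.$$
Since $t(S)\le RN_m(S)$, we obtain $mb=E\,t(S)\le Cm^{1-1/q}(EN_m(S)^2)^{1/2}$. □

Let $T$ be the type constant, and set
$$a_m=\varphi m^{-1/p},\qquad b_m=c_0^{-1}(T+5)\,\varphi m^{-1/q}.$$

LEMMA 3. *There is a convex function $F_m$ with $|F_m(x)-F_m(y)|\le N_m(x-y)$ such that $\Phi_m(\theta)=EF_m(\theta+G)$ satisfies*
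$$\Phi_m(u')-\Phi_m(u)\ge4\varphi/m\qquad\text{whenever }\|u\|\le a_m\text{ and }\|u'\|=b_m .$$

PROOF. Let $\mathcal F$ be the set of even convex functions that vanish at $0$ and are 1-Lipschitz for $N_m$. It is convex and compact for pointwise convergence. It is also metrizable, because $V$ is separable.

For a finitely supported probability $\pi$ on the pairs $(u,u')$ of the statement, put
$$\Delta(F,\pi)=\int E\{F(u'+G)-F(u+G)\}\,d\pi(u,u') .$$
This is affine in each argument, and continuous in $F$ by dominated convergence. The minimax theorem [11] gives $\max_F\inf_\pi\Delta=\inf_\pi\max_F\Delta$. It therefore suffices to find, for each $\pi$, some $F\in\mathcal F$ with $\Delta(F,\pi)\ge4\varphi/m$.

Let $(U_i,U_i')$, $i\le m$, be independent with law $\pi$, and independent of $G$ and the signs. Define
$$Z_j=G+\sum_{i\le j}\xi_iU_i'+\sum_{i>j}\xi_iU_i,\qquad S_j=\sum_{i<j}\xi_iU_i'+\sum_{i>j}\xi_iU_i .$$
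The type inequality gives $EN_m(Z_0)\le(1+T)\varphi$. Jensen's inequality and Lemma 2 give $EN_m(Z_m)\ge(T+5)\varphi$.

Each $S_j$ is symmetric, so
$$F(x)=\frac1m\sum_{j=1}^mE\{N_m(x+S_j)-N_m(S_j)\}$$
belongs to $\mathcal F$. We have $Z_j=G+S_j+\xi_jU_j'$ and $Z_{j-1}=G+S_j+\xi_jU_j$. The vector $G+S_j$ is symmetric and independent of $(\xi_j,U_j,U_j')$, so the sign $\xi_j$ can be dropped when computing $EN_m(Z_j)$ and $EN_m(Z_{j-1})$. Hence
$$\Delta(F,\pi)=\frac1m\sum_{j=1}^m\{EN_m(Z_j)-EN_m(Z_{j-1})\}\ge\frac{4\varphi}m .\qquad\square$$

We now turn these statistics into tests. Put
$$h_m=\sup_{\|u\|\le a_m}\Phi_m(u),\qquad\mathcal A_m=\{F_m(X)\le h_m+2\varphi/m\},\qquad D_m=\Big(\frac{\varphi}{ms_m}\Big)^2 .$$
By (6),
$$P_\theta(\mathcal A_m^c)\le e^{-2D_m}\qquad\text{if }\|\theta\|\le a_m.\tag{7}$$
Suppose next that $\|\theta\|=\lambda b_m$ with $\lambda\ge1$. Convexity of $\Phi_m$ and the inequality $\Phi_m(0)\le h_m$ give
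$$\Phi_m(\theta)-h_m\ge\lambda\{\Phi_m(\theta/\lambda)-h_m\}\ge4\lambda\varphi/m .$$
By (6) again,
$$P_\theta(\mathcal A_m)\le e^{-2\lambda^2D_m}.\tag{8}$$

Let $\mathcal M$ be the finite set of $m\in\{1,2,4,\dots\}$ with $D_m\ge1$. With the convention $\min\emptyset=\infty$, define
$$\rho(X)=2\min\Big\{\|X\|+\varphi,\ \min\{b_m:\ m\in\mathcal M,\ \mathcal A_m\text{ holds}\}\Big\}.$$

We first check that $\rho$ is a certificate. Put $\lambda_m=\|\theta\|/b_m$. Since $\|\theta\|\le\|X\|+\|G\|$,
$$\frac{4\|\theta\|^2}{\rho^2}\le1+\frac{\|G\|^2}{\varphi^2}+\sum_{m\in\mathcal M:\ \lambda_m>1}\lambda_m^21_{\mathcal A_m}.$$
For $\lambda,D\ge1$ we have $\lambda^2e^{-2\lambda^2D}\le e^{-2D}$. Also $D_m\ge2D_{2m}$. By (8), the sum has expectation at most $\sum_{j\ge1}e^{-2^j}<1$. Thus $E_\theta\{\|\theta\|^2/\rho^2\}\le3/4$.

It remains to prove (2). Put $a=\|\theta\|$ and $y=\sigma\sqrt L$. If $\max(a,y)>\varphi$, then with probability at least $1-e^{-L}$,
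$$\rho\le2(a+2\varphi+\sqrt2\,y)\le C(a+y).$$
Otherwise, let $m$ be the largest power of two not exceeding
$$\min\{(\varphi/a)^p,\ (\varphi/y)^{1/(1-\gamma)}\}.$$
Then $a\le a_m$ and $D_m\ge L$. By (7), with probability at least $1-e^{-L}$,
$$\rho\le2b_m\le C\varphi\max\{(a/\varphi)^{p/q},\ (y/\varphi)^\nu\}.$$
This proves (2).

4.1.2. *Lower bound.* Suppose that $V$ does not have finite cotype. By the Maurey–Pisier theorem [26], for every $n$ there is a linear map $J:\mathbb R^n\to V$ with $|y|_\infty\le\|Jy\|\le2|y|_\infty$. Let $G=Jg$, with $g$ standard normal. Then $\sigma\le2$ and $\varphi\asymp\sqrt{\ln n}$.

Let $\pi_0$ be the point mass at $0$. Let $\pi_1$ be uniform on the images under $J$ of the $n$ coordinate vectors multiplied by $(\frac12\ln n)^{1/2}$. Then $\chi^2(P_{\pi_1},P_{\pi_0})=(\sqrt n-1)/n\to0$. Lemma 1 gives $x_G(0)\ge c\varphi$ for large $n$, so (iii) fails. □

4.2. *Proof of Theorem* 2.

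4.2.1. *Part* (a). We use the usual second moment calculation for a rank-one signal. Let $G$ be an $n\times n$ standard Gaussian matrix, viewed in $S_q$. Then $\sigma=1$ and $\varphi\le Cn^{1/2+1/q}$.

Let $\pi_0$ be the point mass at $0$. Under $\pi_1$, let $\theta=uv^\top/(3\sqrt n)$, where $u,v$ are independent vectors of random signs. Then $\|\theta\|=\sqrt n/3$. If $S,S'$ are independent sums of $n$ signs,
$$1+\chi^2(P_{\pi_1},P_{\pi_0})=E\exp\{SS'/(9n)\}\le E\exp\{S^2/(162n)\}\le(80/81)^{-1/2}.$$
Lemma 1 yields $x_G(0)\ge\sqrt n/12$. So (3) requires $1/2\le(1/2+1/q)(1-\nu)$, that is, $\nu\le2/(q+2)$.

4.2.2. *Part* (b). We construct two finite sets of signals that cannot be told apart, and then a norm that is small on one and large on the other. The use of random vectors to define extremal norms goes back to Gluskin [12].

Since $\eta>p/q$, we can choose $w_0,w_1>0$ and $r>2$ such that, with $\kappa=1-2/r$,
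$$\frac{w_0}2+\frac1r<\frac1p-\frac12,\qquad\frac{w_1}2+\frac1r<\frac12-\frac1q,\qquad1-\kappa w_1<\eta(1+\kappa w_0).\tag{9}$$
Indeed, take $w_0$ just below $2/p-1$, $w_1$ just below $1-2/q$, and then $r$ large. The assumption $1/p-1/q\le1/2$ ensures that $w_0+w_1<1$. Constants below depend only on $p,q$ and these parameters.

*Step* 1: *two random sets.* Fix an integer $m\ge16$. Put $\delta=m^{-1/2}$ and $N=\lceil e^{\delta^2n}\rceil$. Let $\mathcal C_0,\mathcal C_1$ be independent samples of size $N$ from $\mathcal N(0,I_n/n)$. Let $G$ be standard normal in $\mathbb R^n$, and let $\pi_i$ be uniform on $\delta\sqrt n\,\mathcal C_i$. Write $|\cdot|$ for the Euclidean norm and $\Pi_F$ for the orthogonal projection on $F$.

The following properties hold with probability tending to one as $n\to\infty$.

(A) All sample points satisfy $1/2\le|z|\le2$, and distinct points satisfy $|\langle z,z'\rangle|\le5\delta$.

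(B) For every subspace $F$ of dimension $k$, $1\le k\le\delta^{-r}$, each $\mathcal C_i$ has fewer than $km$ points with $|\Pi_Fz|>4\delta$.

(C) $\|P_{\pi_0}-P_{\pi_1}\|_{TV}\le0.1$.

For (A), one point violates the bound on its length with probability at most $2e^{-n/9}$ for large $n$. Given $z'$ with $|z'|\le2$, the bound on $\langle z,z'\rangle$ fails with probability at most $2e^{-25\delta^2n/8}$. A union bound proves (A).

For (B), fix a set $J$ of $km$ sample points and consider
$$\sup_{\dim F=k}\Big(\sum_{z\in J}|\Pi_Fz|^2\Big)^{1/2}.$$
This is a 1-Lipschitz function of the points. It is at most $\sqrt k$ times the operator norm of their matrix, so its mean is at most $\sqrt k(1+\sqrt{km/n})\le2\sqrt k$ for large $n$. It therefore exceeds $4\sqrt k$ with probability at most $e^{-2kn}$. Each sample has at most $N^{km}\le2^{km}e^{kn}$ such sets $J$. Since $km(4\delta)^2=16k$, a union bound proves (B).

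Property (C) is the soft covering lemma [13, 30], whose proof we recall. Let $Q=\mathcal N(0,(1+\delta^2)I_n)$, and let $\Lambda_z$ be the density of $\mathcal N(\delta\sqrt nz,I_n)$ with respect to $Q$. For $z\sim\mathcal N(0,I_n/n)$, its mean is $1$ at every point. Split $\Lambda_z$ according to whether it exceeds $e^u$, and apply the Cauchy–Schwarz inequality to the bounded part. This gives
$$E\|P_{\pi_i}-Q\|_{TV}\le P\{\ln\Lambda_z(\delta\sqrt nz+G)>u\}+(e^u/N)^{1/2}.$$
The logarithm is a sum of $n$ i.i.d. variables, whose common law depends only on $\delta$ and has mean $\frac12\ln(1+\delta^2)\le\delta^2/2$. Both terms tend to zero for $u=3\delta^2n/4$.

For each large $n$, we fix samples satisfying (A)–(C).

*Step* 2: *two auxiliary norms.* For $i=0,1$, let $W_i$ be $\mathbb R^n$ with the norm
$$\|x\|_{W_i}=|x|+\delta^{-1}\max_{J\subset\mathcal C_i,\ |J|=m}\Big(\frac1m\sum_{z\in J}|\langle z,x\rangle|^r\Big)^{1/r}.$$
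Duals are taken with respect to the Euclidean inner product. The definition and (A) give
$$\|x\|_{W_i^*}\le|x|\le\|x\|_{W_i}\le3|x|/\delta,\tag{10}$$
$$\|z\|_{W_i^*}\le\delta m^{1/r}=\delta^\kappa,\qquad\|z\|_{W_{1-i}}\le7\qquad(z\in\mathcal C_i).\tag{11}$$
The usual bound on Gaussian maxima gives, for large $n$,
$$E\|G\|_{W_i}^2\le C\{n+\delta^{-2}\ln(2N)\}\le Cn.\tag{12}$$

For a normed space $Y$, let $T_k(Y)$ be its type 2 constant computed on families of $k$ vectors. Always $T_k(Y)\le\sqrt k$. We claim that
$$T_k(W_i)\le Ck^{1/r}\qquad\text{for all }k.\tag{13}$$
For $k>\delta^{-r}$ this follows from (10). For $k\le\delta^{-r}$, let $F$ be a $k$-dimensional subspace containing the given vectors. Let $J_F$ be the set of points of $\mathcal C_i$ with $|\Pi_Fz|>4\delta$, and put
$$\|x\|'=|x|+\delta^{-1}\Big(\frac1m\sum_{z\in J_F}|\langle z,x\rangle|^r\Big)^{1/r},\qquad x\in F.$$
The remaining points of $\mathcal C_i$ satisfy $|\langle z,x\rangle|\le4\delta|x|$, so $\|x\|_{W_i}\le5\|x\|'$. By (B), $J_F$ is covered by $k$ subsets of $\mathcal C_i$ of size $m$, so $\|x\|'\le k^{1/r}\|x\|_{W_i}$. Finally, $(F,\|\cdot\|')$ is a subspace of $\ell_2\oplus\ell_r$, which has type 2. This proves (13).

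*Step* 3: *interpolation.* For two normed spaces $A,B$ on $\mathbb R^n$ and $0<\lambda<1$, let $(A,B)_\lambda$ have the norm
$$\|x\|^2=\int_0^\infty u^{-2\lambda}\inf_{x=y+y'}\big(\|y\|_A^2+u^2\|y'\|_B^2\big)\frac{du}u .$$
We use three standard facts [2, Chapter 3], with constants depending only on $\lambda$.

- The norm is at most $C\|x\|_A^{1-\lambda}\|x\|_B^\lambda$.
- Its dual is equivalent to the norm of $(A^*,B^*)_\lambda$.
- The norm of an operator between interpolated spaces is at most the corresponding geometric mean of its two endpoint norms.

The construction commutes with finite $\ell_2$-sums. Applying the third fact to $(x_l)_{l\le k}\mapsto\sum\xi_lx_l$ therefore gives $T_k((A,B)_\lambda)\le T_k(A)^{1-\lambda}T_k(B)^\lambda$.

Put $\mu=1-w_0-w_1$ and $\lambda=w_0/(w_0+w_1)$, and define
$$Y=Y_{m,n}=\big((W_1,W_0^*)_\lambda,\ \ell_2^n\big)_\mu .$$
Then
$$\|x\|_Y\le C\|x\|_{W_1}^{w_1}\|x\|_{W_0^*}^{w_0}|x|^\mu,\qquad\|x\|_{Y^*}\le C\|x\|_{W_1^*}^{w_1}\|x\|_{W_0}^{w_0}|x|^\mu .\tag{14}$$
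By (13), $T_k(Y)\le Ck^{1/r+w_0/2}$ and $T_k(Y^*)\le Ck^{1/r+w_1/2}$.

A bound $T_k\le Ck^b$ with $b<1/p-1/2$ implies type $p$. To see this, normalize $\sum\|x_l\|^p=1$ and order the vectors so that $\|x_l\|\le l^{-1/p}$. The block $2^j\le l<2^{j+1}$ then contributes at most $C2^{j(b+1/2-1/p)}$, which is summable.

By (9), it follows that $Y$ has type $p$ and $Y^*$ has type $q/(q-1)$. The latter implies that $Y$ has cotype $q$. All constants are independent of $m$ and $n$. Let $V$ be the $\ell_2$-sum of all the spaces $Y_{m,n}$. By Minkowski's inequality, it has type $p$ and cotype $q$.

*Step* 4: *conclusion.* View $G$ as a noise in $Y\subset V$. By (10), (12) and (14),
$$E\|G\|_Y^2\le Cn,\qquad E\|G\|_{Y^*}^2\le Cn,\qquad\sigma\le C/\delta .$$
Since $n=E|G|^2\le E\{\|G\|_Y\|G\|_{Y^*}\}$, we get $\varphi\asymp\sqrt n$. In particular, $\sigma/\varphi\to0$ as $n\to\infty$ with $m$ fixed.

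By (11) and (14),
$$\|z\|_Y\le C\delta^{\kappa w_0}\quad(z\in\mathcal C_0),\qquad\|z\|_Y\ge|z|^2/\|z\|_{Y^*}\ge c\delta^{-\kappa w_1}\quad(z\in\mathcal C_1).$$
Take $e=C\delta^{1+\kappa w_0}$ with $C$ large enough. Lemma 1 and (C) give
$$x_G(e\varphi)\ge\tfrac14(c\delta^{1-\kappa w_1}-e)\,\varphi .$$
By the last inequality in (9), this exceeds $e^\eta\varphi$ for all large $m$. The corresponding values of $e$ form the required sequence. □

4.3. *Proof of Theorem* 3.

4.3.1. *Upper bound.* We use the classical unbiased estimator of a polynomial from independent copies; compare [20]. Simulate independent copies $G_1,\dots,G_k$ of $G$, with average $\bar G$, and put $X_j=X+\sqrt k(G_j-\bar G)$. A covariance calculation shows that the $X_j$ are independent, each distributed as $\theta+\sqrt kG$.

Let $U=H(X_1,\dots,X_k)$ and $a=\|\theta\|$. Then
$$U-P(\theta)=\sum_{j=1}^kH(\theta,\dots,\theta,X_j-\theta,X_{j+1},\dots,X_k).$$
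Given $X_{j+1},\dots,X_k$, the $j$th term is centered normal with standard deviation at most $C\sigma a^{j-1}\prod_{i>j}\|X_i\|$. Hence
$$E(U-P(\theta))^2\le C\sigma^2(a+\varphi)^{2k-2}.\tag{15}$$
Put $y=\sigma\sqrt L$. Gaussian concentration for the $\|X_i\|$ and a union bound show that, with probability at least $1-e^{-L}$,
$$|U|\le Ca^k+Cy(a+\varphi+y)^{k-1}\le C(a^k+y^k+y\varphi^{k-1}).\tag{16}$$

Set $u=(\sigma\varphi^{k-1})^{1/k}\ge\sigma$ and $R=(U_++u^k)^{1/k}$. If $a\le u$, then $a/R\le1$. If $a=\lambda u$ with $\lambda>1$, then (15) and $P(\theta)\ge a^k$ give
$$P_\theta\{U<a^k/2\}\le C(\sigma^2/a^2+\lambda^{-2k})\le C\lambda^{-2}.$$
On this event $a/R\le\lambda$, and on its complement $a/R\le2$. So $E_\theta(a/R)^2\le C$ in all cases. A constant multiple of $R$ is therefore a certificate. By (16), it satisfies (2) with $(\eta,\nu)=(1,1/k)$.

4.3.2. *Lower bound.* Put $\bar q=\max(q,2)$ and fix an integer $\ell>\bar q/(2\nu)$.

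*Step* 1: *comparison of moments.* We claim that there is $K\ge1$ with the following property. If $\mu_0,\mu_1$ are finitely supported probabilities on $E$ and $\int u^{\otimes j}d\mu_0=\int u^{\otimes j}d\mu_1$ for all $j\le\ell$, then
$$\int\|u\|^q\,d\mu_1\le K\int\|u\|^q\,d\mu_0 .\tag{17}$$

Let $F\ne\{0\}$ be a finite-dimensional subspace containing both supports. Equip it with a Euclidean norm $|\cdot|$. By assumption there are linear maps $J_n:F^n\to V$ with
$$\|y\|_n\le\|J_ny\|\le K_0\|y\|_n,\qquad\|y\|_n=\Big(\frac1n\sum_{j=1}^n\|y_j\|_E^q\Big)^{1/q},$$
where $K_0$ does not depend on $F$ or $n$. In what follows, $C'$ denotes constants that may depend on $F,\mu_0,\mu_1$.

Let $\delta\to0$ and $n=\lceil\delta^{-2\ell}\rceil$. Take $G=J_n(g_1,\dots,g_n)$, with independent standard normal vectors $g_j$ in $F$. Then $\varphi\le C'$ and $\sigma\le C'n^{-1/\bar q}$. Our choice of $\ell$ gives
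$$\omega_\nu(\sigma)\le C'\delta^{2\ell\nu/\bar q}=o(\delta).\tag{18}$$

Let $\pi_i$ be the law of $\delta J_n(U_1,\dots,U_n)$, where the $U_j$ are independent with law $\mu_i$. The blocks of $J_n^{-1}X$ are then independent. With respect to the standard normal law on $F$, each has density
$$p_i(z)=\int\exp\{\delta\langle u,z\rangle-\delta^2|u|^2/2\}\,d\mu_i(u).$$
The coefficient of $\delta^j$ in the expansion of the integrand is a polynomial of degree $j$ in $u$. So the expansions of $p_0$ and $p_1$ agree up to order $\ell$. For $\delta\le1$, Taylor's formula and the boundedness of the supports give
$$|p_1(z)-p_0(z)|\le C'\delta^{\ell+1}e^{C'|z|},\qquad p_0(z)\ge e^{-C'(1+|z|)}.$$
Consequently,
$$\chi^2(P_{\pi_1},P_{\pi_0})\le(1+C'\delta^{2\ell+2})^n-1\to0 .$$

Put $m_i=(\int\|u\|^qd\mu_i)^{1/q}$ and fix $\zeta>0$. By the law of large numbers, Lemma 1 applies for small $\delta$ with $a=\delta(K_0m_0+\zeta)$ and $b=\delta(m_1-\zeta)$. Together with (3) and (18), it gives
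$$b\le a+4x_G(a)\le(1+8C)a+o(\delta),$$
where $C$ is the constant in (3). Divide by $\delta$, and let first $\delta$ and then $\zeta$ tend to zero. This proves (17) with $K=\{(1+8C)K_0\}^q$. Neither $K$ nor $\ell$ depends on $F$.

*Step* 2: *construction of the polynomial.* Let $\mathcal S$ be the vector space of finitely supported signed measures on $E$. Let $\mathcal S_0$ be the kernel of the moment map
$$\mu\mapsto\Big(\int u^{\otimes j}d\mu\Big)_{0\le j\le\ell},$$
where the tensor products are algebraic. Consider the sublinear functional
$$\Psi(\mu)=\sum_u\|u\|^q\max\{K\mu(\{u\}),\ \mu(\{u\})\}=K\int\|u\|^qd\mu_+-\int\|u\|^qd\mu_- .$$
If $\mu\in\mathcal S_0$, then $\mu_+$ and $\mu_-$ have the same mass and the same moments up to order $\ell$. So $\Psi\ge0$ on $\mathcal S_0$ by (17). By the Hahn–Banach theorem, there is a linear functional $\Lambda\le\Psi$ on $\mathcal S$ that vanishes on $\mathcal S_0$.

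Let $P(x)$ be the value of $\Lambda$ at the unit mass at $x$. Applying $\Lambda\le\Psi$ to this mass and to its negative gives
$$\|x\|^q\le P(x)\le K\|x\|^q,\qquad x\in E.\tag{19}$$
Since $\Lambda$ factors through the moment map, $P(x)=\sum_{j\le\ell}H_j(x,\dots,x)$ for some symmetric $j$-linear forms $H_j$.

For $x\ne0$, the function $s\mapsto P(sx)$ is a polynomial on $\mathbb R$ lying between two positive multiples of $|s|^q$. Its behavior at zero and at infinity forces it to be a monomial of degree $q$. Its positivity forces $q$ to be even. Thus $P(x)=H_q(x,\dots,x)$. The form $H_q$ is bounded by (19) and polarization. □

## APPENDIX

**A.1. Proof of Proposition 1.** Let $\rho$ be a certificate for $\sqrt2G$ satisfying (2), and put $\tilde\rho=\rho(X''-\tilde\theta)$. Given $X'$, the vector $X''-\tilde\theta$ is a Gaussian shift with parameter $\theta-\tilde\theta$. Hence $(\tilde\theta,\tilde\rho)$ is honest, and $\tilde\rho$ obeys the stated deviation bound.

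Set $(\hat\theta,\hat\rho)=(\tilde\theta,\sqrt2\tilde\rho)$ if $\tilde\rho\le\varphi$, and $(\hat\theta,\hat\rho)=(X,\sqrt2\varphi)$ otherwise. Each case contributes at most $1/2$ to the risk, and $\hat\rho=\sqrt2\min(\tilde\rho,\varphi)$. □

**A.2. Proof of Proposition 2.** Compute $\hat f_M$ from the second part of the observation. Let $\rho$ be a certificate for $\sqrt2\varepsilon G_M$ satisfying (2). Put
$$\tilde\rho=\rho(\hat f_M-A_M\tilde f),\qquad b=BM^{-\beta}+\|\tilde f-A_M\tilde f\|,\qquad\hat\rho=\sqrt2(\tilde\rho+b).$$
For $f\in\Sigma$ we have $a\le\|A_M(f-\tilde f)\|+b$. Hence
$$2a^2/\hat\rho^2\le1+\|A_M(f-\tilde f)\|^2/\tilde\rho^2 ,$$
and honesty follows by conditioning on $\tilde f$.

Moreover, $\|A_M(f-\tilde f)\|\le Ba$ and $b\le2BM^{-\beta}+(1+B)a$. The bound in (2) is nondecreasing in $\varphi$ and $\sigma$. Substituting (4) and using $M^{-\tau}\sqrt L\le1$ gives (5). □

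**A.3. Proof of Proposition 3.** We use the following known properties of this space $V$; see [6, 17].

- It has a normalized 1-unconditional basis $(v_j)$.
- It contains no copy of $c_0$ or of any $\ell_r$.
- For some integer $K$ and all $n$, every subspace of dimension at most $n$ of the closed span of $(v_j)_{j>Kn}$ is $K$-isomorphic to a Euclidean space.

By Deville's theorem [8], an infinite-dimensional space with a $C^\infty$ bump function contains $c_0$ or some $\ell_r$. So $V$ has no separating polynomial.

Given $G$, let $n=\lfloor(\varphi/\sigma)^{1/2}\rfloor$, and let $\Pi$ be the projection on the first $Kn$ coordinates. Each coordinate of $G$ has variance at most $\sigma^2$, so $\varphi(\Pi G)\le Kn\sigma\le K\sqrt{\varphi\sigma}$. Thus
$$\rho_1=\sqrt2\big(\|\Pi X\|+K\sqrt{\varphi\sigma}\big)$$
is a certificate for the first block.

On the complementary block, the type 2 and cotype 2 inequalities hold with constant $K$ for families of at most $n$ vectors. The construction of $\mathcal A_m$ in Section 4.1.1 uses only families of $m$ vectors. With $\gamma=0$ and $N_m=\|\cdot\|$, it uses $\varphi$ and $\sigma$ only as upper bounds, and Lemma 2 reduces to the cotype inequality. Apply it with $p=q=2$, restricting $\mathcal M$ to $m\le n$.

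This gives a certificate $\rho_2$ for the second block. It satisfies (2) with $(\eta,\nu)=(1,1/2)$, up to an additional term
$$C\varphi n^{-1/2}\le C\varphi^{3/4}\sigma^{1/4}.$$
Therefore $\sqrt2(\rho_1+\rho_2)$ is a certificate for $G$. By Gaussian concentration for $\rho_1$ and a union bound, it satisfies (2) with $(\eta,\nu)=(1,1/4)$. □
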